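# THE INTEGRALITY RATIO OF THE SKIVING STOCK PROBLEM IS 53/24

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the one-dimensional skiving stock problem, given items are joined to form as many objects of a prescribed minimum length as possible. We study its standard LP relaxation, whose patterns are not restricted by the item supply. A theorem of Martinovic and Scheithauer implies that the LP value is less than three times the integer optimum whenever at least one object can be built. We prove that the best possible factor is 53/24. The decisive instances are those that allow exactly one object. Their additive gap is always less than 29/24, and a family with five item lengths approaches this value. The upper bound rests on a reduction to seven weighted majority games. Finally, a nested construction yields explicit instances with $O(\log(1/\varepsilon))$ item lengths and a gap of at least $11/8-\varepsilon$.

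**Keywords:** Cutting and Packing, Skiving Stock Problem, Integrality Gap, Weighted Majority Games.

## 1 INTRODUCTION

The one-dimensional skiving stock problem (SSP) [5, 17] is the high-multiplicity form of bin covering, also called dual bin packing [1]. Its input consists of $m$ item lengths $l_1,\dots,l_m$, their availabilities $b_1,\dots,b_m$, and a target length $L$. An *object* is a group of items of total length at least $L$, and the task is to build a maximum number of disjoint objects. The problem arose in the paper industry, where narrow rolls are joined to wider ones [5].

Like the cutting stock problem (CSP), the SSP is NP-hard and is commonly approached through a pattern-based linear program. The value of this program bounds the number of objects from above. In this article, we determine the worst-case factor by which that bound exceeds the optimum.

## 2 DEFINITIONS AND NOTATION

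Let $E=(m,l,L,b)$ be an instance with positive integer data. A *pattern* is a vector $p\in\mathbb Z_+^m$ with $l^\top p\ge L$. The condition $p\le b$ is not required. If $P^*$ denotes the set of componentwise minimal patterns, the standard relaxation [8, 11, 17] is

$$z_c^*(E)=\max\Big\{\sum_{p\in P^*}x_p\ \Big|\ \sum_{p\in P^*}x_p\,p\le b,\ x\ge 0\Big\}. \tag{1}$$

Requiring $x$ to be integral gives the optimal number $z^*(E)$ of objects. Admitting non-minimal patterns changes neither value.

**Definition 1.** The *gap* of $E$ is $\Delta(E)=z_c^*(E)-z^*(E)$. The *integrality ratio* of the SSP is

$$\Gamma=\sup\{\,z_c^*(E)/z^*(E)\mid z^*(E)\ge1\,\}.$$

**Remark 1.**

(i) An item of length at least $L$ contributes exactly one to both optimal values, and $z^*(E)=0$ implies $z_c^*(E)<1$. Hence it suffices to prove our upper bounds under the assumption $l_i<L$ for all $i$, which we make from now on.

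(ii) We mostly scale to $L=1$ and use rational lengths. We write $X$ for the set of all individual items, so that equal items are distinct elements of $X$. A pattern is then a multiset over $X$ of length at least one, with arbitrary repetitions. Functions on $X$, such as the length $l$, are extended additively to sets and multisets.

**Lemma 1.** *Let $y:X\to\mathbb R_+$ be prices with $y(p)\ge1$ for every pattern $p$. Then $z_c^*(E)\le y(X)$. In particular, $z_c^*(E)\le l(X)$.*

**Proof.** Give all items of the same length the smallest of their prices. The hypothesis is preserved, because a pattern may repeat the cheapest copy. The result is a feasible solution of the dual of (1) with value at most $y(X)$. □

Prices satisfying the hypothesis of Lemma 1 are called *feasible*.

## 3 MOTIVATION AND CONTRIBUTIONS

The general gap estimate of Martinovic and Scheithauer is derived from the implication

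$$\rho-1\le z_c^*(E)<\rho\quad\Longrightarrow\quad\Delta(E)<\lceil\rho/2\rceil\qquad(\rho\in\mathbb N), \tag{2}$$

see [11, Theorem 3]. It gives $z_c^*(E)<2z^*(E)+1$ and therefore $\Gamma\le3$. For $\rho\le2$, the bound (2) cannot be improved. The first unsettled case is $\rho=3$, where a gap of at least one occurs precisely if $z^*(E)=1$. The construction in [11, Subsect. 6.2] belongs to this case. There, as in [9], small items are added to an instance while $z^*(E)=1$ is maintained, and gaps close to $22/21$ are obtained. It is natural to ask how far this strategy can lead when the lengths need not divide $L$.

For instances of moderate size, the largest gaps known to us are $325/276\approx1.1775$ from [10] and about $1.1795$ from the computer search of Kartak and Ripatti [6]. Since $z_c^*/z^*\le1+\Delta$, these examples cannot certify more than $\Gamma\ge2.18$. For the CSP, Rietz obtained the gap $6/5$, see [11, 13].

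Recently, the gap of the CSP was shown to be unbounded [12], and a first growth rate was given in [3]. Ripatti [15] constructed instances of both problems with $n$ items and a gap of order $\sqrt{\log n/\log\log n}$. These instances are very large. For example, a cutting instance with gap two exhibited in [15] has about $3\cdot10^{133}$ items. Their ratios are close to one, so they do not determine $\Gamma$. A multiplicative analysis of the set-partitioning relaxation of bin packing can be found in [2]. We are not aware of an exact result of this kind for (1).

Our contributions are as follows.

- Every instance with $z^*(E)=1$ satisfies $\Delta(E)<29/24$ (Theorem 2).
- A family with five item lengths shows that this constant is best possible. Thus the bound 2 in the case $\rho=3$ of (2) can be lowered to $29/24$ and no further. Together with a simple estimate for $z^*(E)\ge2$, this gives $\Gamma=53/24$ (Theorem 3).
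- For all integers $r\ge0$ and $N\ge2$, we construct an instance with $11r+10$ item lengths and $\Delta(E)\ge 11/8-3^{-r}/8-1/N$ (Theorem 4). The interest of these instances lies in their small number of lengths.

The proof of Theorem 2 regards an instance as a constant-sum weighted majority game in the sense of [16]. Small games of this type were enumerated long ago [4], and a connection between weighted games and cutting patterns was used in [7]. We prove the required classification directly, so none of our proofs depends on these sources or on computer calculations.

## 4 UPPER BOUNDS FOR THE VALUE OF THE RELAXATION

### 4.1 An Estimate for Arbitrary Instances

We first show that a ratio of two or more requires $z^*(E)=1$. The greedy argument is in the spirit of the $2/3$-guarantee in [1], but it compares the solution with the LP value.

**Theorem 1.** *Every instance satisfies $z_c^*(E)<\frac32z^*(E)+1$. In particular, $z_c^*(E)<2z^*(E)$ if $z^*(E)\ge2$.*

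**Proof.** Call an item *long* if its length exceeds $1/2$, and *short* otherwise. Write the lengths of the long items as $1-\delta_i$, where $0<\delta_1\le\dots\le\delta_h<1/2$. For $i=1,2,\dots$, as long as possible, complete the $i$-th long item with an inclusion-minimal set $T_i$ of unused short items satisfying $l(T_i)\ge\delta_i$. By minimality, $T_i$ is a single item or $l(T_i)<2\delta_i$.

**Case 1: All long items are completed.** Continue by building inclusion-minimal objects from the unused short items. In the end we have $k\le z^*(E)$ objects, each of length less than $3/2$, and a remainder of length less than one. Hence $z_c^*(E)\le l(X)<\frac32k+1$.

**Case 2: Only $j<h$ long items are completed.** Pairing the other long items gives $k=j+\lfloor(h-j)/2\rfloor$ objects. Put $\delta=\delta_{j+1}$ and $\varphi(s)=\frac12\min\{1,s/\delta\}$. Give a short item of length $s$ the price $\varphi(s)$, and give the $i$-th long item the price $1-\varphi(\delta_i)$.

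These prices are feasible. Two long items cost at least one. A pattern with exactly one long item costs at least one because $\varphi$ is nondecreasing and subadditive. A pattern without long items costs at least its length, since $\varphi(s)\ge s$ for $s\le1/2$.

For $i\le j$, the $i$-th completed object costs at most

$$1-\frac{\delta_i}{2\delta}+\max\Big\{\frac12,\frac{\delta_i}{\delta}\Big\}\le\frac32 .$$

Every other long item costs $1/2$. The unused short items have total length less than $\delta$, so they cost less than $1/2$. Lemma 1 gives

$$z_c^*(E)<\frac32j+\frac{h-j}2+\frac12\le\frac32k+1.\qquad\square$$

### 4.2 The Structure of Instances with One Object

If $l(X)\le 11/5$, then $z_c^*(E)\le11/5<53/24$. In Lemmas 2–5 we therefore assume

$$z^*(E)=1\qquad\text{and}\qquad l(X)>11/5. \tag{3}$$

Call a subset of $X$ *heavy* if its length is at least one, and *light* otherwise. We refer to this property as its *type*. By (3), exactly one of $A$ and $X\setminus A$ is heavy for every $A\subseteq X$.

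**Definition 2.** An item is *essential* if adding it to some light set produces a heavy set. The set $C$ of essential items is the *core*, and $S=X\setminus C$.

Adding or removing items of $S$ never changes the type of a set. Thus $S$ plays the role of the additional small items in [11, Subsect. 6.2]. Let $1-\alpha$ be the maximum length of a light subset of $C$, and put

$$G=l(C)-2(1-\alpha).$$

**Lemma 2.** *Under assumption (3), the following statements hold.*

1. *For $A\subseteq C$, exactly one of $A$ and $C\setminus A$ is heavy.*
2. *We have $l(S)<\alpha$, $\;G>\frac15+\alpha$, and $l(X)<2+G$.*
3. *If $H\subseteq C$ is heavy and $A\subseteq C$ is light, then $l(H)\ge l(A)+G$.*
4. *Every core item has length at least $G$.*

**Proof.** The sets $C\setminus A$ and $X\setminus A$ have the same type, which proves the first statement.

A longest light subset of $C$ remains light when $S$ is added, so $l(S)<\alpha$. Consequently,

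$$G=l(X)-2+2\alpha-l(S)>l(X)-2+\alpha,$$

and the second statement follows.

If $H$ is heavy, then $C\setminus H$ is light. Hence $l(H)\ge l(C)-(1-\alpha)=1-\alpha+G\ge l(A)+G$.

Finally, for $e\in C$, choose a light set $A$ such that $A\cup\{e\}$ is heavy. We may delete the items of $S$ from $A$, and then the third statement gives $l(e)\ge G$. □

**Definition 3.** The *rank* of a core item $e$ is the positive integer $\lfloor l(e)/G\rfloor$. The sum of all ranks is denoted by $W$.

When $W$ is small, only a few systems of light sets are possible.

**Lemma 3.** *Assume (3) and $W\le8$, and order the core by nonincreasing length. Then one of the following weight vectors $\omega$ on $C$, of total weight $2t+1$, has the property that every subset of weight at most $t$ is light.*

| $t$ | $\omega$ |
|---|---|
| 1 | $(1,1,1)$ |
| 2 | $(2,1,1,1)$, $(1,1,1,1,1)$ |
| 3 | $(3,1,1,1,1)$, $(2,2,1,1,1)$, $(2,1,1,1,1,1)$, $(1,1,1,1,1,1,1)$ |

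*Moreover, let $u_1,u_2,u_3$ be the first three items of weight one. If $t=3$, then*

$$l(u_1)\le l(u_2)+l(u_3). \tag{4}$$

**Proof.** Items of equal rank can be exchanged without changing the type of a set, and comparing heavy with light sets forces large ranks in all other configurations. The complete case analysis is given in the Appendix. □

### 4.3 Two Systems of Prices

We treat the cases $W\ge9$ and $W\le8$ with different dual solutions.

**Lemma 4.** *Assume (3) and $W\ge9$. Then $z_c^*(E)<11/5$.*

**Proof.** Choose integers $v(e)\ge0$ for $e\in X$ with $v(e)G\le l(e)$ and $v(X)=9$. From $9G\le l(X)<2+G$ we obtain $4G<1$. Define

$$y(e)=\frac{v(e)}5+\frac{l(e)-v(e)G}{5(1-4G)} .$$

Both summands are nonnegative. Let $p$ be a pattern and put $k=v(p)$. If $k\ge5$, then $y(p)\ge1$. If $k\le4$, then $G>1/5$ yields

$$y(p)\ge\frac k5+\frac{1-kG}{5(1-4G)}=1+\frac{(4-k)(5G-1)}{5(1-4G)}\ge1 .$$

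Thus the prices are feasible, and

$$z_c^*(E)\le\frac95+\frac{l(X)-9G}{5(1-4G)}<\frac95+\frac{2-8G}{5(1-4G)}=\frac{11}5.\qquad\square$$

**Lemma 5.** *Assume (3) and $W\le8$, and let $t$ be as in Lemma 3. Then $z_c^*(E)$ is less than $2$, $13/6$, or $53/24$ for $t=1$, $2$, or $3$, respectively.*

**Proof.** Call the core items of weight one *units*. In each case there are at least three units. Start with the prices

$$y(e)=\frac{\omega(e)}{t+1}\quad(e\in C),\qquad y(e)=\frac{l(e)}{(t+1)\alpha}\quad(e\in S).$$

Their sum is less than two, because $\omega(C)=2t+1$ and $l(S)<\alpha$. Now raise at most two of them:

- For $t=2$, raise $y(u_1)$ from $1/3$ to $1/2$.
- For $t=3$, raise $y(u_1)$ from $1/4$ to $3/8$, and $y(u_2)$ from $1/4$ to $1/3$.

The total increase is $0$, $1/6$, or $5/24$, respectively. It remains to prove feasibility.

Let $p$ be a pattern, let $q$ be the multiset of its core items, and put $k=\omega(q)$. If $k\ge t+1$, then $y(p)\ge1$. So let $k\le t$. Call $q$ *deficient* if

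$$l(q)\le1-(t+1-k)\alpha .$$

In this case, the items of $p$ from $S$ have total length at least $(t+1-k)\alpha$. They cost at least $(t+1-k)/(t+1)$, and again $y(p)\ge1$.

Every subset of $C$ of weight $k\le t$ is deficient. Indeed, it contains at most $k$ units, so we can add $t-k$ further units. The resulting set has weight $t$ and is light, and each added unit has length at least $G>\alpha$.

We may therefore assume that $q$ repeats an item. Since $k\le t\le3$, it then consists of two or three units. There are four possibilities.

- **$q$ has two units and $q\ne\{u_1,u_1\}$.** Then $l(q)\le l(\{u_1,u_2\})$, so $q$ is deficient.
- **$q=\{u_1,u_1\}$.** For $t=2$, we have $y(q)=1$. For $t=3$, inequality (4) gives $l(q)\le l(\{u_1,u_2,u_3\})\le1-\alpha$. Hence $y(p)\ge\frac34+\frac14=1$.
- **$q$ has three units, and it contains $u_1$ at least twice or uses only $u_1$ and $u_2$.** Then $t=3$, and $y(q)\ge\frac38+\frac38+\frac14=1$ or $y(q)\ge3\cdot\frac13=1$, respectively.
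- **$q$ is any other multiset of three units.** Then it contains $u_1$ at most once, and it contains a unit different from $u_1$ and $u_2$. Thus $l(q)\le l(\{u_1,u_2,u_3\})$, so $q$ is deficient.

In all cases $y(p)\ge1$, and Lemma 1 completes the proof. □

**Theorem 2.** *Every instance with $z^*(E)=1$ satisfies $z_c^*(E)<53/24$, that is, $\Delta(E)<29/24$.*

**Proof.** If $l(X)\le11/5$, apply Lemma 1. Otherwise (3) holds, and Lemma 4 or Lemma 5 applies. □

## 5 CONSTRUCTION PRINCIPLES FOR LARGE GAPS

### 5.1 An Extremal Family with Five Item Lengths

The prices in Lemma 5 suggest an extremal instance with weight vector $(3,1,1,1,1)$. Its four units should have the lengths $3/8$, $1/3$, $1/4$, $1/4$. Its inessential items should almost suffice to complete the longest item.

**Proposition 1.** *For an integer $N\ge2$, the instance*

$$E(N)=\big(5,\ (23N,\,9N,\,8N,\,6N,\,1),\ 24N,\ (1,\,1,\,1,\,2,\,N-1)\big)$$

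*satisfies $z^*(E(N))=1$ and $z_c^*(E(N))\ge\frac{53}{24}-\frac1{4N}$.*

**Proof.** One object can clearly be built. Suppose the items could be split into two objects. The object containing the item $23N$ needs a further item of length at least $6N$, because $23N+(N-1)<24N$. The other object then has length at most $9N+8N+6N+(N-1)<24N$, a contradiction.

For the relaxation, use the following patterns.

| Pattern | Length | Value of $x_p$ |
|---|---|---|
| $(1,0,0,0,N)$ | $24N$ | $1-1/N$ |
| $(1,0,0,1,0)$ | $29N$ | $1/N$ |
| $(0,2,0,1,0)$ | $24N$ | $1/2$ |
| $(0,0,3,0,0)$ | $24N$ | $1/3$ |
| $(0,0,0,4,0)$ | $24N$ | $3/8-1/(4N)$ |

They consume exactly the supply, and their values add up to $53/24-1/(4N)$. □

Already $E(9)$, with 13 items and $L=216$, has a gap of at least $85/72>1.18$. This exceeds the values from [6, 10] quoted in Section 3.

**Theorem 3.** *The integrality ratio of the relaxation (1) is $\Gamma=53/24$. Moreover,*

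$$\sup\{\Delta(E)\mid z^*(E)=1\}=\sup\{\Delta(E)\mid z_c^*(E)<3\}=\frac{29}{24}.$$

*None of these suprema is attained, and all are approached by instances with $m=5$.*

**Proof.** Theorems 1 and 2 give $z_c^*(E)<\frac{53}{24}z^*(E)$ whenever $z^*(E)\ge1$. If $z_c^*(E)<3$ and $z^*(E)\ne1$, then $z^*(E)\in\{0,2\}$ and $\Delta(E)<1$. Hence Theorem 2 gives both strict upper bounds on the gap. The matching lower bounds follow from Proposition 1 as $N\to\infty$. □

**Remark 2.** The excess of $\Gamma$ over two is caused by patterns that exceed the supply. For the *proper* relaxation [10], which admits only patterns $p\le b$, the corresponding supremum is two. Indeed, if $z^*(E)=1$, every proper pattern is longer than its complement, so the proper LP value is less than two. Theorem 1 covers $z^*(E)\ge2$. Conversely, $2k-1$ items of length $L/k$ give the ratio $2-1/k$.

### 5.2 A Nested Construction

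In $E(N)$, the relaxation completes the longest item almost entirely with tiny items, whereas an integer solution must spend a much longer item on it. We now repeat this effect on several length scales. For the CSP, larger gaps have also been obtained by combining or nesting instances, see [13] and the introduction of [15]. Our starting block is the instance of [11, Proposition 1(a)] with parameter 16, which originates from [14].

Fix integers $r\ge0$ and $N\ge2$, let $L=1$, and put $\lambda_j=396^{-(j+1)}$. A *frame* of level $j$ with *deficit* $d$ is an item of length $1-d\lambda_j$. All other items are called *pieces*, and some of them are called *fillers*. The instance $E(r,N)$ consists of the following items, where the piece lengths of level $j$ are given in units of $\lambda_j$.

| Level | Deficits of the frames | Main pieces | Filler length |
|---|---|---|---|
| $0$ | none | $156,140,140,132,132,128,124,120,116$ | $99$ |
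| $1,\dots,r$ | $54,58,60,63$ | $32,30,29,28,27,26$ | $21$ |
| $r+1$ | $1$ | $N-1$ pieces of length $1/N$ | none |

Each of the levels $0,\dots,r-1$ has two fillers, and level $r$ has one. Altogether there are $11r+10$ lengths and $F=4r+1$ frames.

**Lemma 6.**

1. *No two pieces of level 0 reach the length $396$, and at most two disjoint triples of them do.*
2. *On a level $j\in\{1,\dots,r\}$, no single piece reaches a deficit, and at most two of the four deficits can be reached by disjoint pairs of pieces.*
3. *For $0\le j\le r$, the pieces of all levels greater than $j$ have total length less than $\lambda_j$.*

**Proof.** For the first statement, pairs are clearly too short. A triple containing a filler has length at most $99+156+140=395$. The nine main pieces have total length $3\cdot396$, so three disjoint triples would all have length exactly $396$. The piece $156$ would have to be joined with $124$ and $116$. Then $120$ would need two of $140,140,132,132,128$ with sum $276$, and there is no such pair.

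For the second statement, single pieces are too short. A pair containing a filler has length at most $53$, and no pair reaches $63$. The six main pieces have total length $172=54+58+60$, so three pairs would have to meet these deficits exactly. This forces $54=28+26$, but no two of $32,30,29,27$ add up to $60$.

Finally, the pieces of a level $i\ge1$ have total length at most $214\lambda_i$, and $\sum_{i>j}214\lambda_i=\frac{214}{395}\lambda_j$. □

**Theorem 4.** *For all integers $r\ge0$ and $N\ge2$, the instance $E(r,N)$, which has $11r+10$ item lengths, satisfies*

$$\Delta(E(r,N))\ge\frac{11}8-\frac1{8\cdot3^{r}}-\frac1N .$$

**Proof. Part 1: We have $z^*\le F+2$.** Suppose that $F+3$ objects can be built. At least three of them contain no frame. The level-0 lengths and $L$ are integer multiples of $\lambda_0$. By Lemma 6(3), an object without a frame must therefore reach length one with its level-0 pieces alone.

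By Lemma 6(1), four such objects would require at least 14 pieces of level 0, but at most 11 exist. Hence exactly three objects contain no frame, and they use at least ten level-0 pieces. Assign level 0 to these objects. Each of the other $F$ objects contains exactly one frame and is assigned the level of that frame.

Let $n_j$ be the number of pieces of level at most $j$ that lie in no object of level at most $j$. We claim that $n_j\le1$ for $j<r$ and that $n_r=0$. For $j=0$ this follows from the previous paragraph, since level 0 has eleven pieces if $r>0$ and ten if $r=0$.

Let $1\le j\le r$ and $n_{j-1}\le1$. Then at least three of the four objects of level $j$ contain no piece of a smaller level. By Lemma 6(3) and integrality, the deficits of these three objects are reached by their level-$j$ pieces alone. By Lemma 6(2), this takes at least $2+2+3=7$ pieces. The fourth object needs at least one piece of level at most $j$. Thus the four objects together use at least eight pieces of level at most $j$. Level $j$ provides eight new pieces if $j<r$, and seven if $j=r$. This proves the claim.

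Since $n_r=0$, the frame of level $r+1$ can only receive pieces of its own level. Their total length is less than $\lambda_{r+1}$, a contradiction.

**Part 2: A fractional solution.** On level 0, use each of the triples

$$(156,120,120),\ (156,124,116),\ (140,140,116),\ (140,128,128),\ (140,132,124),\ (132,132,132)$$

with value $1/2$. This consumes exactly the main pieces and contributes three to the objective.

On each level $j\in\{1,\dots,r\}$, complete three of the frames with the following pairs, each used with value $1/2$:

$$54:\ (27,27),\,(28,26);\qquad 58:\ (32,26),\,(29,29);\qquad 60:\ (32,28),\,(30,30).$$

This consumes exactly these frames and the main pieces of the level. Complete the frame of level $r+1$ with $N$ pieces of its level, using the value $1-1/N$.

It remains to use the fillers and the frames with deficit 63. Put $f_r=1$ and $f_{j-1}=1+f_j/3$, so that $1\le f_j<3/2$ and $f_0=(3-3^{-r})/2$. For $1\le j\le r$, complete the remaining frame of level $j$

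- with three fillers of level $j$, using the value $f_j/3$, and
- with one filler of level $j-1$, using the value $1-f_j/3$.

Finally, use the pattern of four level-0 fillers with value $f_0/4$. The filler consumption is $f_r=1$ on level $r$, and $f_j+1-f_{j+1}/3=2$ on each level $j<r$. Hence the solution is feasible, and

$$z_c^*\ge F-\frac1N+3+\frac{3-3^{-r}}8 .$$

Subtracting $z^*\le F+2$ proves the theorem. □

For every $\varepsilon>0$, we thus obtain a gap of at least $5/4-\varepsilon$ with 10 lengths, and a gap of at least $4/3-\varepsilon$ with 21 lengths.

## 6 CONCLUSIONS

We proved that the integrality ratio of the standard relaxation of the skiving stock problem is $53/24$. This also gives the best possible form of the estimate (2) in its first unsettled case. An LP value of at least $53/24$ guarantees two objects, and no smaller threshold does. Consequently, no construction that maintains $z^*(E)=1$ can reach the gap $29/24$, while five item lengths suffice to approach it. With more objects, nesting gives gaps of at least $11/8-\varepsilon$ with $O(\log(1/\varepsilon))$ lengths.

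We have not determined the largest gap for any fixed value $z^*(E)\ge2$. Our argument for one object relies on the symmetry between a set and its complement, which has no direct analogue for partitions into three or more parts. The divisible case, where $22/21$ is the best lower bound known to us, is not settled by these results either.

## APPENDIX: PROOF OF LEMMA 3

Write $C=\{1,\dots,n\}$ with lengths $c_1\ge\dots\ge c_n\ge G$. All complements are taken in $C$. Sets with at most one item are light and their complements are heavy, so $n\ge3$.

Two items of equal rank differ in length by less than $G$. By Lemma 2(3), exchanging one for the other cannot change the type of a set. Repeating such exchanges gives the following fact.

**(A)** Subsets of $C$ with the same multiset of ranks have the same type.

Since a set and its complement have different types, we also obtain:

**(B)** Some rank occurs an odd number of times in $C$.

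**Part 1: The weight vectors.**

**Case 1: $\{1,n\}$ is heavy.** Then $\{2,\dots,n-1\}$ is light, and so is every set of $n-2$ items from $\{2,\dots,n\}$. Hence $\omega=(n-2,1,\dots,1)$ has the required property with $t=n-2$. Comparing $\{1,n\}$ with the light set $\{3,\dots,n\}$ gives

$$c_1\ge G+\sum_{i=3}^{n-1}c_i\ge(n-2)G.$$

Thus $8\ge W\ge2n-3$, so $n\le5$. We obtain $(1,1,1)$, $(2,1,1,1)$, or $(3,1,1,1,1)$.

**Case 2: $\{1,2\}$ is heavy and $\{1,n\}$ is light.** Let $j$ be the largest index for which $\{1,j\}$ is heavy, and put $T=\{j+1,\dots,n\}$. Comparing $\{1,j\}$ with $\{1,j+1\}$ gives $c_j\ge2G$.

Suppose that $T=\{n\}$. Then a set containing item 1 is heavy exactly if it meets $\{2,\dots,j\}$, so its type does not depend on item $n$. By complementation, the type of a set without item 1 does not depend on item $n$ either. This is impossible, because item $n$ is essential. Therefore $|T|\ge2$.

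If $j\ge3$, then $\{2\}\cup T$ is disjoint from $\{1,j\}$ and hence light. This gives $c_1\ge G+c_2-c_j+l(T)\ge3G$, and so $W\ge3+2+2+|T|\ge9$. Consequently $j=2$, and $8\ge W\ge n+2$ shows that $4\le n\le6$.

- For $n=4$, the complement $\{2,4\}$ of the light set $\{1,3\}$ would be heavy, although it is not longer.
- For $n=6$, the ranks would be $(2,2,1,1,1,1)$, contrary to (B).
- For $n=5$, the sets $\{1,3\}$ and $\{3,4,5\}$ are light, so $\omega=(2,2,1,1,1)$ has the required property.

**Case 3: All pairs are light.** The complement of a pair is heavy and must contain at least three items, so $n\ge5$. For $n=5$, take $\omega=(1,1,1,1,1)$. For $n\ge6$, the condition $W\le8$ and (B) imply that $n\in\{6,7\}$ and that the items $2,\dots,n$ have rank one.

- Let $n=6$. If $\{2,3,4\}$ were heavy, then $\{1,2,3\}$ would be heavy, and so would $\{1,5,6\}$ by (A). But this is the complement of $\{2,3,4\}$. Hence $\{2,3,4\}$ is light, and $\omega=(2,1,1,1,1,1)$ has the required property.
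- Let $n=7$. If $\{1,2,3\}$ were heavy, then $\{4,5,6,7\}$ would be light, and $\{1,4,5\}$ would be heavy by (A). This gives $c_1\ge G+c_6+c_7\ge3G$ and $W\ge9$. Hence all triples are light, and we take $\omega=(1,1,1,1,1,1,1)$.

**Part 2: Inequality (4).** Let $t=3$. Sets of weight four are heavy, because their complements have weight three. Suppose that $l(u_1)>l(u_2)+l(u_3)$, so that $l(u_1)>2G$. We apply Lemma 2(3) to the following sets.

| $\omega$ | Heavy set | Light set | Consequence |
|---|---|---|---|
| $(3,1,1,1,1)$ | $\{1,3\}$ | $\{2,3,4\}$ | $c_1\ge c_2+c_4+G\ge4G$, so $W\ge4+2+1+1+1$ |
| $(2,2,1,1,1)$ | $\{1,2\}$ | $\{1,3\}$ | $c_2\ge c_3+G\ge3G$, so $W\ge3+3+2+1+1$ |
| $(2,1,1,1,1,1)$ | $\{1,3,4\}$ | $\{2,3,4\}$ | $c_1\ge c_2+G\ge3G$, so $W\ge3+2+1+1+1+1$ |
| $(1,1,1,1,1,1,1)$ | $\{2,3,4,5\}$ | $\{1,4,5\}$ | $c_2+c_3\ge c_1+G$ |

The first three rows contradict $W\le8$, and the last row contradicts our supposition. This proves (4). □
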